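\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf RATE VERSUS ACCURACY OF THE GAUSSIAN APPROXIMATION}
\vspace{2pt}
\centerline{\large\bf FOR ESTIMATORS OF POINT PROCESS BOUNDARIES,}
\vspace{2pt}
\centerline{\large\bf WITH APPLICATION TO STAR-SHAPED SUPPORTS}
\vspace{.55cm}

\begin{quotation}
\noindent{\it Abstract:}
A $\beta$-H\"older frontier, at which the intensity of a point process in $\R^d$ jumps to zero, is estimated at one point. We consider all studentized, possibly randomized, estimators whose scale is $R\geq1$ times the minimax rate. If the intensity is known up to a constant, their smallest worst-case Kolmogorov distance to the normal law has exact order $R^{-1-\beta/(d-1)}$. If it is only known up to a fixed relative error, and $R$ is a power of the sample size, this distance is $R^{-1+o(1)}$. For polynomially small relative errors and $\beta\leq1$ we find the exact exponent, which has infinitely many phase transitions. For $\beta>1$ we bound the exponent and locate the first transition. We also characterize the scales and speeds at which a Gaussian moderate deviations principle is possible.
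\end{quotation}

\section{Introduction}

About $n$ random points are observed under the graph of an unknown function $f$ of $m=d-1$ variables, with an intensity that stays positive up to the graph. If $f$ is $\beta$-H\"older, the minimax rate for estimating $f(x_0)$ is $r_n=n^{-\beta/(\beta+m)}$. Local polynomial envelopes reach it without using the intensity (Korostelev and Tsybakov~(1993), Jirak {\it et al}~(2014)), but their limit laws are not Gaussian (Hall {\it et al}~(1998)).

Smoothed extreme value estimators give up part of this rate and obtain a Gaussian limit (Girard and Jacob~(2004), Menneteau~(2008)). Girard and Menneteau~(2008) treat an intensity $nc\varphi$, with $\varphi$ given and $c$ unknown. They prove a studentized central limit theorem and a moderate deviations principle, and deduce explicit confidence intervals. For a planar star-shaped set with $C^2$ boundary their rate is about $n^{5/9}$, which is faster than $n^{1/2}$.

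We ask how far such results can be improved by any estimator. Three quantities compete: the scale $\sigma_n\geq r_n$ of the estimator, the worst-case Kolmogorov distance from its studentized error to $N(0,1)$, and the relative precision $\delta$ with which $\varphi$ is known. Randomized estimators are allowed throughout, and our upper bounds use them.

\begin{itemize}
\item If $\delta=0$, the best distance has exact order $(r_n/\sigma_n)^{1+\beta/m}$. For $d=\beta=2$, no estimator is both faster than $n^{1/2}$ and normal to within $O(n^{-1/2})$.
\item If $\delta>0$ is fixed and $\sigma_n/r_n$ is a power of $n$, the best distance is $r_n/\sigma_n$ times a factor whose logarithm is of order $-\sqrt{\log n}$. Knowing $\varphi$ does not affect the minimax rate, but it improves the Gaussian approximation by a power of $n$.
\item If $\delta$ is also a power of $n$ and $\beta\leq1$, the exact exponent is a piecewise linear function with infinitely many pieces. For $\beta>1$ we find the smallest power of $n$ by which $\delta$ must decay for the exponent to be unaffected. Below that threshold our upper and lower bounds do not match.
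\item For every $\beta$, we give a necessary and sufficient condition on the scale and the speed for a Gaussian moderate deviations principle to hold at each $f$ of the class.
\end{itemize}

The closest earlier results seem to be the following. Pfanzagl~(1999) shows that centered normal limits cannot be attained uniformly at optimal rates slower than $n^{1/2}$. Derumigny and Schmidt-Hieber~(2023) bound from below the bias and variance of rate-optimal estimators of a Poisson boundary. Rei\ss{} and Selk~(2017) construct unbiased, asymptotically normal estimators of linear functionals of such a boundary. Optimal coverage errors are studied by Hall and Jing~(1995) for a mean, and by Calonico {\it et al}~(2022) within a class of regression intervals. To our knowledge, the accuracy of the Gaussian approximation had not been bounded below over all frontier estimators, nor related to what is known about the intensity.

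Section~\ref{sec2} defines the framework and a family of estimators. The results are stated in section~\ref{sec3}, specialized to star-shaped supports in section~\ref{sec4}, and proved in section~\ref{sec5}.

\section{Boundary estimators}\label{sec2}

Let $E\subset\R^m$ be open, bounded and convex, with $m=d-1\geq1$, and let $x_0\in E$. Fix $\beta,L>0$ and $0<y_1<y_2$. The class $\mathcal F$ consists of the functions $f:E\to[y_1,y_2]$ whose partial derivatives of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Write
$$
S_f=\{(x,y):x\in E,\ 0\leq y\leq f(x)\},\qquad \theta=f(x_0),
$$
$$
p=1+m/\beta,\qquad \alpha=\min(\beta,1),\qquad \bar p=1+m/\alpha,\qquad r_n=n^{-1/p}.
$$
The observed point process $N_n$ has mean measure
\begin{equation}\label{mean}
n\,c\,\psi(x,y)\,\varphi(x,y)\,\one_{S_f}(x,y)\,dx\,dy .
\end{equation}
Here $\varphi\geq0$ is known. The constant $c$ and the measurable function $\psi$ are unknown, and $|\psi-1|\leq\delta$ for a given $\delta\in[0,1/4]$. All results hold in both of the following situations:\\
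(P) $N_n$ is Poisson, and $c$ lies in a given compact interval of $(0,\infty)$;\\
(E) $N_n$ is an $n$-sample, and $c$ is the normalizing constant.\\
We always assume:\\
$(\Phi)$ $\varphi$ is measurable and bounded on $E\times[0,y_2]$, and bounded away from zero on $U\times[y_1/2,y_2]$ for some ball $U\subset E$ centered at $x_0$.

Let $\mathcal M_n(\delta)$ be the resulting set of laws. The framework of Girard and Menneteau~(2008) corresponds to $\delta=0$, with the density of their measure $\nu$ included in $\varphi$.

Fix $\kappa\geq1$. An {\it estimator of scale $\sigma$} is a pair $(\hat\theta,\hat\sigma)$ of possibly randomized statistics with $\sigma/\kappa\leq\hat\sigma\leq\kappa\sigma$. Let $\gamma$ be the standard normal density, and put
$$
T=\frac{\hat\theta-\theta}{\hat\sigma},\qquad
\Delta(P)=\sup_{z\in\R}\Big|P(T\leq z)-\int_{-\infty}^z\gamma\Big|,\qquad
\Delta_n^*(\sigma,\delta)=\inf\sup_{P\in\mathcal M_n(\delta)}\Delta(P),
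$$
where the infimum runs over all estimators of scale $\sigma$.

\begin{remark}
$\Delta(P)$ is the largest error in the level of the one-sided confidence bounds $\hat\theta-z\hat\sigma$. The statistics of Girard and Menneteau~(2008) are covered once their studentizing factor $\hat c_n\varphi(x_0,\hat f_n(x_0))$ is truncated to a compact interval of $(0,\infty)$. Requiring $\psi$ to be continuous would not change $\Delta_n^*$, by density in $L^1$.
\end{remark}

The upper bounds come from the following estimator, which has $\hat\sigma=\sigma$. It is designed to show that the lower bounds are sharp, rather than for practical use. It depends on $w,h>0$, an integer $k\geq0$ and heights $t_1,\dots,t_k>0$. The constants $C_0,C_1$ are those of Lemma~\ref{pilot}. We set
$$
H=w^{1/\beta},\quad I=x_0+[-H,H]^m,\quad W=C_1w,\quad \ell_*=\lceil\log(\sigma/r_n)\rceil,\quad h_\ell=\ell^{3/m}h,
$$
and require:\\
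(H.1) $r_n\leq w\to0$, $\ \ell_*\geq1$, $\ \ell_*W\leq\sigma$ and $h_{\ell_*}\leq H/2$.\\
(H.2) $k\leq\log n$, $\ t_{j+1}\geq2t_j$ and $t_j\leq w/2$.

We describe the estimator in situation (P); situation (E) is reduced to it in section~\ref{sec5}. Split $N_n$ by fair coin tossing into independent Poisson processes $N'$ and $N''$. Their constant $c'=c/2$ has a known lower bound $c_0>0$.

\medskip\noindent{\it Pilot.} Among the polynomials of degree $<\beta$ lying above the points of $N'$ with abscissa in $I$, let $\tilde P$ minimize the integral over $I$. Put $\hat P=\tilde P-C_0w$.

\medskip\noindent{\it Estimators of $c'$.} Cut $U\times[y_1/2,3y_1/4]$ into horizontal slabs $U_0,\dots,U_k$ of equal height, and let
$$
\hat c_j=\max\Big\{\frac{c_0}4,\ \frac{1+N''(U_j)}{n\int_{U_j}\varphi}\Big\}.
$$

\noindent{\it Estimator of the indicator of the support.} The measure $\tilde N$ puts mass $1/(n\varphi(X,Y))$ at $(X,Y-\hat P(X))$, for each point $(X,Y)$ of $N''$ with $X\in I$ and $Y\geq\hat P(X)$. For $|x-x_0|_\infty\leq H/2$ and $0\leq y\leq W$, consider the disjoint boxes
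$$
D_j(x,y)=\{x':|x'-x|_\infty\leq H(t_j/W)^{1/\alpha}\}\times(y+t_j,\,y+2t_j],\qquad 1\leq j\leq k,
$$
with volumes $|D_j|$. On the same range of $(x,y)$, define the signed measure
\begin{equation}\label{xi}
\xi(dx,dy)=dx\,dy-\prod_{j=1}^k\Big(1-\frac{\tilde N(D_j(x,y))}{\hat c_j|D_j|}\Big)\Big(dx\,dy-\frac{\tilde N(dx,dy)}{\hat c_0}\Big).
\end{equation}
Let $K$ be a bounded kernel supported in $[-1,1]^m$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Integrating out $x$ gives signed measures on $[0,W]$:
$$
\zeta_\ell(dy)=\int h_\ell^{-m}K((x-x_0)/h_\ell)\,\xi(dx,dy),\qquad 1\leq\ell\leq\ell_* .
$$

\noindent{\it Randomization.} Write $\gamma=\sum_{\ell\geq1}\gamma_\ell$, where $(\gamma_\ell/\gamma)$ is a smooth partition of unity with derivatives bounded uniformly in $\ell$, and $\gamma_\ell$ is supported in $\{\ell-2\leq|z|\leq\ell\}$. The function
\begin{equation}\label{pi}
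\pi(z)=\gamma(z)-\frac1\sigma\sum_{\ell=1}^{\ell_*}\int\gamma_\ell'(z-y/\sigma)\,\zeta_\ell(dy)
\end{equation}
has integral one. Draw $Z$ with density $\pi$ if $\pi\geq0$, and with density $\gamma$ otherwise. The estimator is
\begin{equation}\label{est}
\hat\theta=\hat P(x_0)+\sigma Z,
\end{equation}
with an arbitrary value if one of the steps is undefined.

\begin{remark}
For $k=0$, $\zeta_\ell$ counts the points above a lower envelope, in the manner of Rei\ss{} and Selk~(2017). Each box $D_j$ that falls inside the support multiplies the error due to $\psi$ by $O(\delta)$. Such products of residuals are familiar from higher order influence functions (Robins {\it et al}~(2008)). Formula~(\ref{pi}) estimates, almost without bias, the Gaussian density centered at the true value. Sampling from a nearly positive signed kernel is used for location models by Lou {\it et al}~(2024). The growth of $h_\ell$ in the tails avoids a logarithmic loss.
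\end{remark}

\section{Main results}\label{sec3}

The letter $C$ denotes positive constants that may change from line to line. They may depend on the fixed ingredients of the problem, but not on $n$, $f$, $c$, $\psi$ or the estimator. We begin with a known $\varphi$.

\begin{theorem}\label{th1}
For all large $n$ and all $0<\sigma\leq1$,
$$
C^{-1}\min\{1,(r_n/\sigma)^{1+\beta/m}\}\leq\Delta_n^*(\sigma,0)\leq C\min\{1,(r_n/\sigma)^{1+\beta/m}\}.
$$
Moreover, for any sequence of estimators of scales $\sigma_n\leq1$, there is a fixed $f\in\mathcal F$ at which $\Delta(P)$ exceeds the left-hand side for infinitely many $n$.
\end{theorem}

When $\varphi$ is imperfectly known, we consider polynomial scales:\\
(S) $\sigma_n=r_n\,n^{s+o(1)}$ for some $0<s<1/p$.\\
Thus $s$ measures the loss of rate, and Theorem~\ref{th1} gives the distance $n^{-s-s\beta/m+o(1)}$. Any fixed uncertainty on $\varphi$ removes the second term of this exponent.

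\begin{theorem}\label{th2}
Suppose {\rm(S)} holds and fix $0<\delta\leq1/4$. For all large $n$,
$$
\frac{r_n}{\sigma_n}\exp\big(-C\sqrt{\log n}\big)\leq\Delta_n^*(\sigma_n,\delta)\leq\frac{r_n}{\sigma_n}\exp\big(-C^{-1}\sqrt{\log n}\big).
$$
\end{theorem}

To describe the transition between these two cases, fix $s,\tau>0$. For $\omega>0$, let $b(\omega)$ be the unique positive solution $b$ of
\begin{equation}\label{eqb}
\frac m\beta\,b+\omega\sum_{j\geq1}(b-j\tau)_+=s,
\qquad\mbox{that is,}\qquad
b(\omega)=\min_{k=0,1,\dots}\frac{s+\omega\tau k(k+1)/2}{m/\beta+\omega k}.
\end{equation}

\begin{theorem}\label{th3}
Suppose {\rm(S)} holds and $\delta_n=n^{-\tau+o(1)}$ with $\tau>0$. Then
$$
n^{-s-b(p)+o(1)}\leq\Delta_n^*(\sigma_n,\delta_n)\leq n^{-s-b(\bar p)+o(1)}.
$$
\end{theorem}

\begin{corollary}\label{co1}
Under the assumptions of Theorem~\ref{th3}:\\
i) If $\beta\leq1$, then $\Delta_n^*(\sigma_n,\delta_n)=n^{-s-b(p)+o(1)}$. The exponent is piecewise linear in $\tau$, and its slope changes at each of the points
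$$
\tau_k=\frac{s}{km/\beta+pk(k-1)/2},\qquad k\geq1.
$$
ii) For every $\beta>0$, $\Delta_n^*(\sigma_n,\delta_n)=n^{o(1)}\Delta_n^*(\sigma_n,0)$ if and only if $\tau\geq s\beta/m$.
\end{corollary}

All these upper bounds also hold in total variation. The exact exponent for $\beta>1$ and $0<\tau<s\beta/m$ remains open.

The last result concerns limit theorems at a fixed $f$. Let $\varepsilon_n=1$ or $\varepsilon_n\downarrow0$. We say that a sequence of estimators, with studentized errors $T_n$, has property $G(\varepsilon_n)$ when:
\begin{itemize}
\item if $\varepsilon_n=1$, $T_n$ converges in distribution to $N(0,1)$;
\item if $\varepsilon_n\downarrow0$, $\varepsilon_n^{1/2}T_n$ satisfies the large deviations principle with speed $(\varepsilon_n)$ and rate function $u^2/2$.
\end{itemize}

\begin{theorem}\label{th4}
Suppose $\sigma_n\varepsilon_n^{-1/2}\to0$ and $\delta=0$. There are estimators of scales $\sigma_n$ having property $G(\varepsilon_n)$ at every $f\in\mathcal F$ if and only if
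\begin{equation}\label{range}
\varepsilon_n\,n\,\big(\sigma_n\varepsilon_n^{-1/2}\big)^p\to\infty .
\end{equation}
In that case they can be chosen so that $G(\varepsilon_n)$ also holds for every $\psi$ with $|\psi-1|\leq1/4$.
\end{theorem}

The hypothesis $\sigma_n\varepsilon_n^{-1/2}\to0$ corresponds to (H.7) in Girard and Menneteau~(2008). For $\varepsilon_n=1$, (\ref{range}) reads $\sigma_n/r_n\to\infty$, and its necessity is an analogue of Pfanzagl's result. Knowledge of $\varphi$ therefore does not enlarge the range of these two limit theorems. It only improves the accuracy of the approximation.

\section{Star-shaped supports}\label{sec4}

Let the points have intensity $nc\psi$ on a set that is star-shaped about the origin, with radial function $f$. Then $\delta=0$ means that they are exactly uniform. In polar coordinates the mean measure is (\ref{mean}), with
$$
E=(0,\pi)^{d-2}\times(0,2\pi),\qquad\varphi(x,y)=y^{d-1}\prod_{j=1}^{d-2}(\sin x_j)^{d-1-j},
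$$
and $(\Phi)$ holds at every $x_0\in E$. The frontiers used in our lower bounds are constant outside a small neighbourhood of $x_0$. The results are thus unchanged if periodicity conditions are added to $\mathcal F$.

\subsection{Smooth planar sets}

\begin{corollary}\label{co2}
Let $d=\beta=2$, so that $f'$ is $L$-Lipschitz, and let $\sigma_n=1/v_n$ with $v_n\to\infty$.\\
i) $\Delta_n^*(\sigma_n,0)$ has exact order $\min(1,v_n^3/n^2)$. It is $O(n^{-1/2})$ if and only if $v_n=O(n^{1/2})$.\\
ii) If $\varepsilon_n^{1/2}v_n\to\infty$, property $G(\varepsilon_n)$ is attainable on $\mathcal F$ if and only if $\varepsilon_n^{-1}=o(n^4/v_n^6)$.\\
iii) Let $v_n=n^{5/9+o(1)}$. For $\delta_n=n^{-\tau}$, $\Delta_n^*(\sigma_n,\delta_n)=n^{-1/3+o(1)}$ if and only if $\tau\geq2/9$. For fixed $0<\delta\leq1/4$, $\Delta_n^*(\sigma_n,\delta)=n^{-1/9+o(1)}$.
\end{corollary}

The rate in iii) is that of Corollary~3 in Girard and Menneteau~(2008). With their tuning, their condition (K.4) requires $\varepsilon_n^{-1}\leq n^{4/27+o(1)}$. By ii), the largest possible range at this rate is $n^{2/3+o(1)}$.

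\subsection{Lipschitz planar sets}

A compact set that is star-shaped about every point of a ball centered at the origin has a Lipschitz radial function (Toranzos~(1967)). For this regularity the whole transition is explicit.

\begin{corollary}\label{co3}
Let $d=2$, $\beta=1$, $\sigma_n=n^{-1/2+s}$ with $0<s<1/2$, and $\delta_n=n^{-\tau}$ with $\tau>0$. Then $\Delta_n^*(\sigma_n,\delta_n)=n^{-s-b+o(1)}$, where $b=s$ for $\tau\geq s$. For $\tau\leq s$, $b$ is the piecewise linear interpolation of $\tau\mapsto\sqrt{s\tau}$ at the points $\tau=s/k^2$, $k\geq1$.
\end{corollary}

\section{Proofs}\label{sec5}

\subsection{Proofs of section~\ref{sec3}}

Steps 1 and 2 give the upper bounds. Step 3 gives the lower bounds for a known intensity, and steps 4 and 5 those for an uncertain one.

It suffices to bound $\Delta_n^*$ in situation (P). Indeed, in (E) the normalizing constant stays in a compact interval of $(0,\infty)$. Keeping a Poisson$(n/2)$ number of the observations yields a Poisson process with constant $c/2$, up to an error $e^{-n/C}$ in total variation. This transfers the upper bounds. Conversely, our lower bounds in (P) use a single, arbitrary value of $c$. If it is large enough, an $n$-sample can be drawn from the Poisson process except with probability $e^{-n/C}$. These errors are negligible in Theorems~\ref{th1}--\ref{th3}. The statements at a fixed $f$ are proved directly in both situations.

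\medskip
1. We first control the pilot. The argument is of a standard type (see Korostelev and Tsybakov~(1993), Jirak {\it et al}~(2014)). It applies to $N'$, and also to $N_n$ in either situation.

\begin{lemma}\label{pilot}
There are $C_0,C_1\geq1$, depending only on $m,\beta,L$, such that for small $w$, with probability at least $1-C\exp(-nw^p/C)$, the function $g=f-\hat P$ satisfies
\begin{equation}\label{good}
0\leq g(x)\leq W,\qquad |g(x)-g(x')|\leq W(|x-x'|_\infty/H)^\alpha\qquad(x,x'\in I),
\end{equation}
and $g(x_0+H\,\cdot)/w$ has $\beta$-H\"older norm at most $C_1$ on $[-1,1]^m$.
\end{lemma}

\begin{proof}
Adding a constant to the Taylor polynomial of $f$ gives $P_0$, of degree $<\beta$, with $f\leq P_0\leq f+Cw$ on $I$. Cut $I$ into $\nu^m$ equal cubes, where $\nu$ is a constant. With the stated probability, each cube contains the abscissa of a point $(X,Y)$ with $Y\geq f(X)-w$.

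On this event, let $P$ be feasible with $\int_IP\leq\int_IP_0$, and put $F=P-P_0$. Then $F\geq-Cw$ at some point of each cube. By equivalence of norms on polynomials, $F\geq-Cw-C\|F\|_\infty/\nu$ on $I$. Since $\int_IF\leq0$,
$$
\|F\|_\infty\leq\frac C{|I|}\int_I|F|\leq\frac{2C}{|I|}\int_IF_-\leq C'w+C'\|F\|_\infty/\nu,
$$
where $C'$ depends only on $m,\beta,L$. For $\nu\geq2C'$ we get $\|F\|_\infty\leq2C'w$. Hence $\tilde P$ exists and is within $2C'w$ of $P_0$, so $g\geq0$ for $C_0$ large. Finally, $g(x_0+H\,\cdot)/w$ is the sum of a bounded polynomial and a rescaled Taylor remainder, both of bounded H\"older norm.
\end{proof}

2. We now analyse the estimator~(\ref{est}). Let $J$ be the number of atoms of $\tilde N$, and $J_0\leq J$ the number of those with $|X-x_0|_\infty\leq h_{\ell_*}$. Given a pilot satisfying Lemma~\ref{pilot}, they are Poisson variables with means at most $Cnw^p$ and $Cnh_{\ell_*}^mw$. Put
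$$
\delta'=3\delta+e^{-\sqrt n},\qquad\Lambda=\sum_{j=1}^k\delta'^jt_j+\delta'^{k+1}w,
$$
$$
\Xi=\frac{C_2}\sigma\Big(\ell_*^2w+\frac{J_0}{nh^m}\Big)\prod_{j=1}^k\big(1+C_2J(w/t_j)^{\bar p}\big).
$$

\begin{proposition}\label{upper}
There are constants $C,C_2$, independent of $\sigma$, $\delta$ and the tuning parameters, such that under {\rm(H.1)} and {\rm(H.2)}, for large $n$, the total variation distance between the law of $T$ and $N(0,1)$ is at most
$$
C\Big(\frac{h^\beta+\Lambda}\sigma+e^{-nw^p/C}+e^{-\ell_*^2/4}\Big)+\sup\E\big(\Xi\one_{\{\Xi>1\}}\,|\,N'\big),
$$
where the supremum runs over the pilots satisfying Lemma~\ref{pilot}.
\end{proposition}

\begin{proof}
We condition on such a pilot. Then $\tilde N$ has mean density $c'\psi(x,y+\hat P(x))\one_{\{0\leq y\leq g(x)\}}$, and its atoms have mass at most $C/n$. It only involves points above height $3y_1/4$, so $\tilde N,\hat c_0,\dots,\hat c_k$ are independent.

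a) {\it The mean of $\xi$.} A Poisson variable $\Pi$ with mean $\lambda$ satisfies $\E(1+\Pi)^{-1}=(1-e^{-\lambda})/\lambda$. For $\Pi=N''(U_j)$ we have $\lambda\geq n/(C\log n)$, and the truncation in $\hat c_j$ acts only if $\Pi<\lambda/3$. Hence $\E(c'/\hat c_j)$ is within $o(e^{-\sqrt n})$ of the interval $[(1+\delta)^{-1},(1-\delta)^{-1}]$.

The boxes $D_j(x,y)$ are disjoint and do not contain $(x,y)$. By independence and Mecke's formula, $\E\xi$ has density $1-\prod_{j=0}^k(1-z_j(x,y))$. Here $z_0$ is the mean density of $\tilde N/\hat c_0$, and $z_j=\E[\tilde N(D_j(x,y))/(\hat c_j|D_j|)]$ for $j\geq1$. We always have $|1-z_j|\leq1$. Moreover, by (\ref{good}):
\begin{itemize}
\item if $y>g(x)$, every box lies above the graph of $g$, so all $z_j$ vanish;
\item if $y\leq g(x)$, then $|1-z_0|\leq\delta'$;
\item if $y\leq g(x)-3t_j$, then $D_1,\dots,D_j$ lie under the graph, so $|1-z_i|\leq\delta'$ for all $i\leq j$.
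\end{itemize}
For each $x$, the density of $\E\xi$ therefore differs from $\one_{\{y\leq g(x)\}}$ by at most $C\Lambda$ in $L^1(dy)$.

Let $G$ be smooth on $[0,W]$, and put $\|G\|_*=\max_{1\leq q\leq\lceil\beta\rceil}w^{q-1}\|G^{(q)}\|_\infty$. By Lemma~\ref{pilot} and the chain rule, $G(g(x_0+H\,\cdot))$ has $\beta$-H\"older seminorm at most $Cw\|G\|_*$. The moment conditions on $K$ and the identity $w=H^\beta$ give
\begin{equation}\label{bias}
\Big|\E\int G'\,d\zeta_\ell-G(g(x_0))+G(0)\Big|\leq C(h_\ell^\beta+\Lambda)\|G\|_* .
\end{equation}

b) {\it The mean of $\pi$.} Let $\ell\leq\ell_*$ and $0\leq v\leq W/\sigma$, so that $\ell v\leq1$. If $|z-v|\leq\ell$, then $\gamma(z-v)\leq e^{3/2}\gamma(z)$. Thus
\begin{equation}\label{gl}
|\gamma_\ell^{(q)}(z-v)|\leq C\ell^q\gamma(z)\one_{\{|z|\geq\ell-3\}},\qquad 1\leq q\leq\lceil\beta\rceil .
\end{equation}
Apply (\ref{bias}) to $G(y)=\gamma_\ell(z-y/\sigma)$, for which $\|G\|_*\leq C\sigma^{-1}\ell\gamma(z)\one_{\{|z|\geq\ell-3\}}$. Sum over $\ell\leq\ell_*$ and integrate in $z$. The series $\sum_\ell\ell^{1+3\beta/m}\int_{|z|\geq\ell-3}\gamma$ converges, and $\sum_{\ell>\ell_*}\int\gamma_\ell\leq Ce^{-\ell_*^2/4}$. Hence
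\begin{equation}\label{meanpi}
\int\big|\E\pi(z)-\gamma(z-g(x_0)/\sigma)\big|\,dz\leq C(h^\beta+\Lambda)/\sigma+Ce^{-\ell_*^2/4}.
\end{equation}

c) {\it Positivity.} Since $nw^p\geq1$, we have $n|D_j|\geq C^{-1}(t_j/w)^{\bar p}$. By (\ref{xi}), the total variation norm of $\zeta_\ell$ is at most
$$
C\Big(w+\frac{J_0}{\ell^3nh^m}\Big)\prod_{j=1}^k\big(1+CJ(w/t_j)^{\bar p}\big).
$$
With (\ref{gl}), this gives $|\pi-\gamma|\leq\Xi\gamma$ for a suitable $C_2$. So $\pi\geq0$ when $\Xi\leq1$, and the density of $Z$ differs from $\E\pi$ by at most $\E(\Xi\one_{\{\Xi>1\}})$ in $L^1$. As $T=Z-g(x_0)/\sigma$, the result follows from (\ref{meanpi}) and Lemma~\ref{pilot}.
\end{proof}

In the next three proofs, (H.1) and (H.2) are immediate. The two exponential terms of Proposition~\ref{upper} are smaller than any power of $r_n/\sigma$.

\medskip
\begin{proof}[Upper bound in Theorem~\ref{th1}]
We may assume that $R=\sigma/r_n$ exceeds a large constant. Fix an integer $i\geq2(1+\beta/m)$. Take $k=0$, $w=r_nR^{1/4}$ and $nh^m=2C_2i/\sigma$. Then $h^\beta/\sigma=CR^{-1-\beta/m}$, and $\Lambda/\sigma\leq e^{-\sqrt n}$ is negligible because $R\leq n$. Also $\Xi\leq1/2+J_0/(2i)$, where $J_0$ has mean $\lambda\leq C\ell_*^3R^{-3/4}\leq R^{-1/2}$. Therefore
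$$
\E(\Xi\one_{\{\Xi>1\}})\leq\E(J_0\one_{\{J_0>i\}})=\lambda P(J_0\geq i)\leq\lambda^{i+1}\leq R^{-1-\beta/m},
$$
and Proposition~\ref{upper} concludes.
\end{proof}

Below we use $\E(\Xi\one_{\{\Xi>1\}})\leq\E\,\Xi^i$ for integers $i\geq1$, the Poisson moment bound $\E(1+J)^q\leq(1+\E J+q)^q$, and the identity $1/(nh^m)=r_n(r_n/h^\beta)^{m/\beta}$.

\medskip
\begin{proof}[Upper bound in Theorem~\ref{th2}]
Take $k=\lfloor(s\log n/\bar p)^{1/2}\rfloor$, $w=r_n\log^2n$, $h^\beta=2^{-k}r_n$ and $t_j=2^{j-k}r_n$. Since $\delta'\leq4/5$ eventually,
$$
h^\beta+\Lambda\leq(k+2)(4/5)^kw\leq r_n\exp(-C^{-1}\sqrt{\log n}).
$$
For fixed $i$, $(\E\,\Xi^i)^{1/i}\leq n^{-s+o(1)}2^{\bar pk(k+1)/2}\leq n^{-s/2+o(1)}$. It remains to take $i=4$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{th3}]
Fix $0<b<b(\bar p)$ and a small $\eta>0$. Take $k=\lfloor b/\tau\rfloor$, $w=r_nn^\eta$, $h^\beta=r_nn^{-b}$ and $t_j=r_nn^{-b+j\tau}$. Then $(h^\beta+\Lambda)/\sigma_n\leq n^{-s-b+\eta+o(1)}$. For fixed $i$,
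$$
\frac{\log\E\,\Xi^i}{i\log n}\leq-s+\frac m\beta b+\bar p\sum_{j=1}^k(b-j\tau)+2(k+1)\bar p\,\eta+o(1).
$$
By (\ref{eqb}), the right-hand side has a negative limit for small $\eta$. So $\E\,\Xi^i$ is negligible for $i$ large. Let $\eta\downarrow0$ and $b\uparrow b(\bar p)$.
\end{proof}

3. We turn to lower bounds. Let $f_*$ be the constant function equal to $y_*=(y_1+y_2)/2$. Let $\chi$ be $C^\infty$, radial and radially non-increasing, with $\chi=1$ on $\{|x|\leq1/2\}$ and $\chi=0$ on $\{|x|\geq1\}$. Put
$$
\chi_t(x)=t\,\chi\big((x-x_0)/(at^{1/\beta})\big),
$$
where $a$ is a large constant. This bump has height $t$, integral $Ct^p$, and $\beta$-H\"older seminorm $O(a^{-\beta})$.

We also use infinite sums of bumps. Suppose that $t_1$ is small and $t_{i+1}\leq4^{-\beta}t_i$. For $e\in\{0,1\}^{\mathbb N}$, put
\begin{equation}\label{lac}
f_e=f_*+\sum_{i\geq1}e_i\chi_{t_i}.
\end{equation}
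The gradients of the terms are supported in disjoint annuli. Hence the derivatives of order $q$ of $f_e-f_e(x_0)$ are $O(a^{-\beta}|x-x_0|^{\beta-q})$ for $0\leq q\leq\lceil\beta\rceil$. To check the H\"older condition at $x,x'$, use $q=\lceil\beta\rceil$ if $|x-x'|\leq|x-x_0|/2$, and $q=\lceil\beta\rceil-1$ otherwise. This shows that all $f_e$ belong to $\mathcal F$ when $a$ is large.

In this step $\psi=1$, and $c$ is fixed in situation (P). Let $f$ and $\bar f=f+\chi_t$ belong to $\mathcal F$. Conditioning $P_{\bar f}$ on the absence of points outside $S_f$ gives $P_f$. Thus, in both situations,
\begin{equation}\label{dom}
P_{\bar f}\geq\exp(-Cnt^p)\,P_f .
\end{equation}
If $T$ is the studentized error at $f$, that at $\bar f$ is $\bar T=T-t/\hat\sigma$.

\medskip
\begin{proof}[Lower bound in Theorem~\ref{th1}]
Integration by parts gives
\begin{equation}\label{tanh}
|\E_P\tanh T|\leq2\Delta(P).
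\end{equation}
Suppose $t\leq\sigma$ and $\Delta(P_f)\leq1/4$. Then $P_f(|T|\leq2)\geq2/5$. By (\ref{dom}) and (\ref{tanh}),
$$
C^{-1}t/\sigma\leq\E_f(\tanh T-\tanh\bar T)\leq2\Delta(P_f)+2\Delta(P_{\bar f})+Cnt^p .
$$
Choose $t=\eta\sigma\min\{1,(r_n/\sigma)^{1+\beta/m}\}$, so that $t\leq\eta r_n$ and $nt^p\leq\eta^{m/\beta}t/\sigma$. For a small constant $\eta$ we obtain
\begin{equation}\label{two}
\max\{\Delta(P_f),\Delta(P_{\bar f})\}\geq C^{-1}\min\{1,(r_n/\sigma)^{1+\beta/m}\}.
\end{equation}
This also holds if $\Delta(P_f)>1/4$. Taking $f=f_*$ proves the minimax bound.

Within any infinite set of sample sizes, choose $n_i$ so sparse that the corresponding heights $t_i$ are allowed in (\ref{lac}). Draw the $e_i$ by fair coin tossing. By (\ref{two}), applied to pairs differing only in $e_i$, the lower bound holds at $f_e$ and size $n_i$ with probability at least $1/2$. By Fatou's lemma, for some $e$ it holds for infinitely many $i$.
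\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
Put $t(n)=\sigma_n\varepsilon_n^{-1/2}$. If (\ref{range}) holds, choose $w=o(t(n))$ with $\varepsilon_nnw^p\to\infty$, and compute the pilot from $N_n$. Let $\hat\sigma=\sigma_n$ and $\hat\theta=\hat P(x_0)+\sigma_nZ$, with $Z$ an independent standard normal variable. By Lemma~\ref{pilot}, $\varepsilon_n^{1/2}|T_n-Z|\leq W/t(n)\to0$ outside an event of probability $C\exp(-nw^p/C)$. This gives the central limit theorem if $\varepsilon_n=1$. If $\varepsilon_n\downarrow0$, it shows that $\varepsilon_n^{1/2}T_n$ and $\varepsilon_n^{1/2}Z$ are exponentially equivalent, so they satisfy the same large deviations principle.

Conversely, suppose that $\varepsilon_nnt(n)^p$ is bounded along a subsequence. If $\varepsilon_n=1$, then $\sigma_n/r_n$ is bounded along it, and the previous proof gives an $f$ at which $\Delta(P_f)$ does not tend to zero.

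If $\varepsilon_n\downarrow0$, extract $(n_i)$ from the subsequence so that the heights $t_i=t(n_i)$ are allowed in (\ref{lac}). For $u>0$, put
$$
L_i(e,u)=-\varepsilon_{n_i}\log P_{f_e}\big(\varepsilon_{n_i}^{1/2}T_{n_i}\leq-u\big).
$$
Let $e^{(i)}$ be $e$ with its $i$th term flipped. When $e_i=0$, (\ref{dom}) and $\hat\sigma\leq\kappa\sigma_{n_i}$ give
$$
L_i(e^{(i)},u+1/\kappa)\leq L_i(e,u)+C,
$$
with $C$ independent of $u$. Suppose that $G(\varepsilon_n)$ holds on $\mathcal F$. Then $L_i(e,u)\to u^2/2$ for every $e$ and $u$. Under coin tossing, $e^{(i)}$ has the law of $e$, so $L_i(e^{(i)},u+1/\kappa)\to(u+1/\kappa)^2/2$ in probability. Since $e_i=0$ with probability $1/2$, we get $(u+1/\kappa)^2\leq u^2+2C$. This is false for large $u$.
\end{proof}

4. For $\delta>0$, we convert an estimator into a bounded holomorphic function of the intensity. From now on we are in situation (P), with $c$ fixed. Let $\mu$ be the measure (\ref{mean}) for $f=f_*$ and $\psi=1$. Let $\mathcal U$ be the space of complex step functions associated with finitely many disjoint measurable subsets of $S_{f_*}$, with norm $\|u\|_1=\int|u|\,d\mu$. Fix an estimator of scale $\sigma$, and put $\Delta=\sup_{P\in\mathcal M_n(\delta)}\Delta(P)$. We may assume $\Delta\leq1/4$.

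\begin{lemma}\label{holo}
There are $\rho,C>0$, depending only on $\kappa$, and a holomorphic function $\Theta$ on $\{u\in\mathcal U:\|u\|_1<\rho\}$, with $|\Theta|\leq1$ and the following property. If $\|u\|_1<\rho$ and $(1+u)\mu$ is the mean measure of a law in $\mathcal M_n(\delta)$ with $|\theta-y_*|\leq\rho\sigma$, then
$$
|\Theta(u)-(\theta-y_*)/\sigma|\leq C\Delta .
$$
\end{lemma}

\begin{proof}
Let $\E_*$ be the expectation under the mean measure $\mu$, and let $(X_i,Y_i)$ be the observed points. For $\|u\|_1<1$ and $|z|<1/\kappa$, define
$$
F(u,z)=\E_*\Big[e^{-\int u\,d\mu}\prod_i\big(1+u(X_i,Y_i)\big)\ \tanh\frac{\hat\theta-y_*-\sigma z}{\hat\sigma}\Big].
$$
The argument of $\tanh$ has imaginary part in $(-1,1)$, so $|\tanh|\leq2$. The modulus of the preceding factor has expectation at most $e^{2\|u\|_1}$. Thus $|F|\leq2e^2$, and $F$ is holomorphic by dominated convergence. Moreover,
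$$
B:=-\partial_zF(0,0)=\E_*\big[(\sigma/\hat\sigma)\cosh^{-2}T\big]\geq\frac2{5\kappa\cosh^22}.
$$
Cauchy's estimates on complex lines give $0<\rho\leq\rho_1<1/\kappa$, depending only on $\kappa$, such that
$$
|\partial_zF(u,z)+B|\leq B/2,\qquad|F(u,0)-F(0,0)|\leq B\rho_1/2
$$
for $\|u\|_1<\rho$ and $|z|\leq\rho_1$. Hence $z\mapsto z+(F(u,z)-F(0,0))/B$ maps the disc $\{|z|\leq\rho_1\}$ into itself and is $1/2$-Lipschitz there. Its fixed point $\Theta(u)$ is holomorphic in $u$, as a uniform limit of iterates.

For $u$ as in the statement and $z=(\theta-y_*)/\sigma$, the factor before $\tanh$ is the likelihood ratio, so $F(u,z)=\E_P\tanh T$. By (\ref{tanh}), $|\Theta(u)-z|\leq2|F(u,z)-F(0,0)|/B\leq8\Delta/B$.
\end{proof}

The next proof uses polynomial extrapolation, a device also found in support size estimation (Wu and Yang~(2019)).

\medskip
\begin{proof}[Lower bound in Theorem~\ref{th2}]
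Let $t=r_n\exp(-\sqrt{\log n})$, and let $v$ be the indicator of $S_{f_*}\setminus S_{f_*-\chi_t}$. Since $p>1$, we have $\|v\|_1\leq Cnt^p\leq\rho\exp(-\sqrt{\log n})$ for large $n$. Let $Q$ be the Taylor polynomial at $0$ of $\lambda\mapsto\Theta(\lambda v)$, of degree $k=\lceil4\sqrt{\log n}\rceil$. By Cauchy's estimates, its error is at most $n^{-3}$ for $|\lambda|\leq1$.

For $\lambda\in[-\delta,\delta]$, the measure $(1+\lambda v)\mu$ belongs to the model and has frontier $f_*$. So $|Q|\leq C\Delta+n^{-3}$ on this interval. The extremal property of Chebyshev polynomials gives $|Q(-1)|\leq(2/\delta)^k(C\Delta+n^{-3})$. But $\lambda=-1$ corresponds to the frontier $f_*-\chi_t$, so $|Q(-1)|\geq t/\sigma_n-C\Delta-n^{-3}$. The result follows, since $r_n/\sigma_n\geq1/n$.
\end{proof}

5. For Theorem~\ref{th3} we nest bumps of $k+1$ different heights. At each height we average over positions of the frontier, and then remove one order of a Taylor expansion by perturbing the intensity.

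Fix $b>b(p)$ such that $b/\tau$ is not an integer, and let $k=\lfloor b/\tau\rfloor$. Let $M=2^\lambda$ be the smallest power of two with $M\geq1/\delta_n$. For $0\leq j\leq k$, put
$$
t_j=M^jr_nn^{-b},\qquad V_j=C_3nt_j^p=n^{-p(b-j\tau)+o(1)},
$$
where $C_3$ is such that any layer $S_f\setminus S_{f-\chi_{t_j}}$ has $\mu$-measure at most $V_j$. Then $V_k$ decreases as a power of $n$. Since $b>b(p)$, (\ref{eqb}) gives $p\sum_{j=0}^k(b-j\tau)>s+b$, and hence
\begin{equation}\label{prodV}
V_0V_1\cdots V_k=o(t_0/\sigma_n).
\end{equation}

Define families of frontiers by $\mathcal G_k=\{f_*\}$ and
$$
\mathcal G_{j-1}=\{f-(i/M)\chi_{t_j}:\ f\in\mathcal G_j,\ 0\leq i<M\}.
$$
For $f\in\mathcal G_j$, both $f$ and $f-\chi_{t_j}$ differ from $f_*$ by at most $k+1$ bumps, with coefficients in $[0,1]$. They belong to $\mathcal F$ for $a$ and $n$ large. Write $\Gamma_{j,f}=S_f\setminus S_{f-\chi_{t_j}}$. As $\chi$ is radially non-increasing,
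\begin{equation}\label{nest}
\chi_{t_{j-1}}\leq\chi_{t_j}/M .
\end{equation}
All these layers are therefore contained in $\Omega=\Gamma_{k,f_*}$. We take for $\mathcal U$ the step functions on the finite partition of $\Omega$ generated by the sets $S_f$ and $S_{f-\chi_{t_j}}$, for $f\in\mathcal G_j$ and $0\leq j\leq k$. A frontier $f$, with $\psi=1$, corresponds to $u_f=-\one_{S_{f_*}\setminus S_f}$.

Let $Q$ be the Taylor polynomial of $\Theta$ at $0$, of a fixed degree $\bar q>k$. By Cauchy's estimates, $|Q|\leq C$ on $\{\|u\|_1\leq1\}$. For $\bar q$ large, they also give $|Q-\Theta|\leq n^{-s-b-1}$ on $\{\|u\|_1\leq V_k\}$. Put $\Delta'=\Delta+n^{-s-b-1}$. From here on, step functions are real. For each of the above frontiers, Lemma~\ref{holo} gives
\begin{equation}\label{Qf}
\big|Q(u_f+v)-(f(x_0)-y_*)/\sigma_n\big|\leq C\Delta'\qquad\mbox{if }|v|\leq\delta_n\one_{S_f\cap\Omega}.
\end{equation}

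Let $\partial_v$ be the derivative in the direction $v$. The coefficients of a polynomial of degree at most $\bar q$ in $q\leq\bar q$ variables are bounded by $C$ times its supremum on $[-1,1]^q$. We apply this to the restrictions of $Q$ to $q$ directions, subtracting the constant in (\ref{Qf}) for the second bound. For $1\leq q\leq\bar q$, we get
\begin{align}
|\partial_{v_1}\cdots\partial_{v_q}Q(0)|&\leq C&&\mbox{if all }\|v_l\|_1\leq1,\label{d1}\\
|\partial_{v_1}\cdots\partial_{v_q}Q(u_f)|&\leq C\Delta'\delta_n^{-q}&&\mbox{if all }|v_l|\leq\one_{S_f\cap\Omega}.\label{dinf}
\end{align}
The constants do not depend on the dimension of $\mathcal U$.

Let $\mathcal L_q$ be the convex hull of the operators $\partial_{v_1}\cdots\partial_{v_q}$ with all $\|v_l\|_1\leq1$. Let $\mathcal B_q(\Gamma)$ be the convex hull of those with all $|v_l|\leq\one_\Gamma$. The next lemma shows that summing $M$ operators carried by disjoint layers costs only a power of $\log M$. It combines random signs with the dyadic decomposition that is classical for triangular truncation (see Kwapie\'n and Pe\l czy\'nski~(1970)).

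\begin{lemma}\label{signs}
Let $\Gamma_0,\dots,\Gamma_{M-1}$ be disjoint unions of cells of the partition, with union $\Gamma$, and let $v_i=-\one_{\Gamma_0\cup\dots\cup\Gamma_{i-1}}$. If $q\geq1$, $l\geq0$ and $A_i\in\mathcal B_q(\Gamma_i)$ for each $i$, then
$$
\sum_{i=0}^{M-1}\partial_{v_i}^lA_i\in\lambda^l\,\mathcal B_{q+l}(\Gamma).
$$
\end{lemma}

\begin{proof}
By convexity, we may assume that each $A_i$ is a single product. The set $\{0,\dots,i-1\}$ is a disjoint union of dyadic intervals, at most one of each of the lengths $1,2,\dots,M/2$. Decompose each factor $\partial_{v_i}$ accordingly. This writes the operator as a sum of $\lambda^l$ operators of the form
$$
A=\sum_i\partial_{w_{i,1}}\cdots\partial_{w_{i,q+l}},\qquad|w_{i,1}|\leq\one_{\Gamma_i},\quad|w_{i,\nu}|\leq\one_\Gamma .
$$
For each fixed $\nu\geq2$, any two of the functions $w_{i,\nu}$ are equal or have disjoint supports.

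For each $\nu\geq2$, attach an independent random sign $\varsigma(\nu,w)$ to each distinct function $w$ among the $w_{i,\nu}$. Put
$$
W_\nu=\sum_w\varsigma(\nu,w)\,w\quad(\nu\geq2),\qquad W_1=\sum_iw_{i,1}\prod_{\nu\geq2}\varsigma(\nu,w_{i,\nu}).
$$
All these functions are bounded in modulus by $\one_\Gamma$. Expanding the product gives $\E\,\partial_{W_1}\cdots\partial_{W_{q+l}}=A$. Hence $A\in\mathcal B_{q+l}(\Gamma)$.
\end{proof}

\begin{lemma}\label{induc}
For $0\leq j\leq k$ and $f\in\mathcal G_j$, there is an operator $A_{j,f}=\sum_{q=j+1}^{\bar q}A_{j,f}^{(q)}$ such that\\
a) $A_{j,f}^{(q)}\in C\,V_0\cdots V_{j-1}V_j^{q-j}\,\mathcal L_q$,\\
b) $A_{j,f}^{(q)}\in C\,M^{-j}\lambda^q\,\mathcal B_q(\Gamma_{j,f})$,\\
c) $|A_{j,f}Q(u_f)-t_0/\sigma_n|\leq C\lambda^j\Delta'$.
\end{lemma}

\begin{proof}
For $j=0$, let $v=-\one_{\Gamma_{0,f}}$ and $A_{0,f}^{(q)}=-\partial_v^q/q!$. Properties a) and b) are clear. Taylor's formula gives $A_{0,f}Q(u_f)=Q(u_f)-Q(u_{f-\chi_{t_0}})$, so c) follows from (\ref{Qf}).

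Let $j\geq1$ and $f\in\mathcal G_j$. Put $f_i=f-(i/M)\chi_{t_j}$, $\Gamma_i=S_{f_i}\setminus S_{f_{i+1}}$ and $v_i=u_{f_i}-u_f$. These are as in Lemma~\ref{signs}, with $\Gamma=\Gamma_{j,f}$. By (\ref{nest}), $\Gamma_{j-1,f_i}\subset\Gamma_i$. For $j\leq q\leq\bar q$, define
$$
A^{(q)}=\frac1M\sum_{l=0}^{q-j}\frac1{l!}\sum_{i=0}^{M-1}\partial_{v_i}^lA_{j-1,f_i}^{(q-l)} .
$$
These operators satisfy a), because $\|v_i\|_1\leq V_j$ and $V_{j-1}\leq V_j$. They satisfy b) by Lemma~\ref{signs}, which applies since $q-l\geq j\geq1$. Derivatives of $Q$ of order greater than $\bar q$ vanish, so Taylor's formula gives
$$
\sum_{q=j}^{\bar q}A^{(q)}Q(u_f)=\frac1M\sum_{i=0}^{M-1}A_{j-1,f_i}Q(u_{f_i}).
$$
By induction, the right-hand side is within $C\lambda^{j-1}\Delta'$ of $t_0/\sigma_n$. By b) and (\ref{dinf}), the term of lowest order satisfies
$$
|A^{(j)}Q(u_f)|\leq C\lambda^j(M\delta_n)^{-j}\Delta'\leq C\lambda^j\Delta'.
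$$
We discard this term and set $A_{j,f}=\sum_{q=j+1}^{\bar q}A^{(q)}$, which satisfies c).
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{th3}]
Apply Lemma~\ref{induc} with $j=k$ and $f=f_*$, so that $u_f=0$. By a), (\ref{d1}) and $V_k\leq1$, we have $|A_{k,f_*}Q(0)|\leq CV_0\cdots V_k$. Then c) gives
$$
t_0/\sigma_n\leq CV_0\cdots V_k+C\lambda^k\Delta'.
$$
Since $\lambda\leq C\log n$ and $t_0/\sigma_n=n^{-s-b+o(1)}$, (\ref{prodV}) implies $\Delta\geq n^{-s-b+o(1)}$. Let $b\downarrow b(p)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co1}]
If $\beta\leq1$, then $\bar p=p$. The number of non-zero terms in (\ref{eqb}) changes when $b=k\tau$, that is, at $\tau=\tau_k$. The slopes $pk(k+1)/(2m/\beta+2pk)$ are strictly increasing in $k$. This proves i). For ii), (\ref{eqb}) shows that $b(p)=b(\bar p)=s\beta/m$ if $\tau\geq s\beta/m$, and that $b(p)<s\beta/m$ otherwise.
\end{proof}

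\subsection{Proofs of section~\ref{sec4}}

\begin{proof}[Proof of Corollary~\ref{co2}]
Here $p=3/2$ and $r_n=n^{-2/3}$, so i) is Theorem~\ref{th1}. Condition (\ref{range}) reads $n\varepsilon_n^{1/4}v_n^{-3/2}\to\infty$, which gives ii). Assertion iii) follows from Corollary~\ref{co1}~ii) and Theorem~\ref{th2}, with $s=1/9$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co3}]
Apply Corollary~\ref{co1}~i) with $m/\beta=1$ and $p=2$. Then $\tau_k=s/k^2$, and at this point $b=k\tau_k=\sqrt{s\tau_k}$.
\end{proof}

\bigskip
\noindent{\large\bf References}
\begin{description}

\item Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2022)
Coverage error optimal confidence intervals for local polynomial regression.
{\em Bernoulli}, {\bf 28}, 2998--3022.

\item Derumigny, A. and Schmidt-Hieber, J. (2023)
On lower bounds for the bias-variance trade-off.
{\em Annals of Statistics}, {\bf 51}, 1510--1533.

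\item Girard, S. and Jacob, P. (2004)
Extreme values and kernel estimates of point processes boundaries.
{\em ESAIM: Probability and Statistics}, {\bf 8}, 150--168.

\item Girard, S. and Menneteau, L. (2008)
Smoothed extreme value estimators of non-uniform point processes boundaries with application to star-shaped supports estimation.
{\em Communications in Statistics -- Theory and Methods}, {\bf 37}, 881--897. arXiv:1103.6112.

\item Hall, P. and Jing, B.-Y. (1995)
Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion.
{\em Annals of Statistics}, {\bf 23}, 363--375.

\item Hall, P., Park, B. U. and Stern, S. E. (1998)
On polynomial estimators of frontiers and boundaries.
{\em Journal of Multivariate Analysis}, {\bf 66}, 71--98.

\item Jirak, M., Meister, A. and Rei\ss, M. (2014)
Adaptive function estimation in nonparametric regression with one-sided errors.
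{\em Annals of Statistics}, {\bf 42}, 1970--2002.

\item Korostelev, A. P. and Tsybakov, A. B. (1993)
{\em Minimax Theory of Image Reconstruction.}
Lecture Notes in Statistics, {\bf 82}, Springer, New York.

\item Kwapie\'n, S. and Pe\l czy\'nski, A. (1970)
The main triangle projection in matrix spaces and its applications.
{\em Studia Mathematica}, {\bf 34}, 43--68.

\item Lou, M., Bresler, G. and Pananjady, A. (2024)
Computationally efficient reductions between some statistical models.
arXiv:2402.07717.

\item Menneteau, L. (2008)
Multidimensional limit theorems for smoothed extreme value estimates of point processes boundaries.
{\em ESAIM: Probability and Statistics}, {\bf 12}, 273--307.

\item Pfanzagl, J. (1999)
On rates and limit distributions.
{\em Annals of the Institute of Statistical Mathematics}, {\bf 51}, 755--778.

\item Rei\ss, M. and Selk, L. (2017)
Efficient estimation of functionals in nonparametric boundary models.
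{\em Bernoulli}, {\bf 23}, 1022--1055.

\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008)
Higher order influence functions and minimax estimation of nonlinear functionals.
{\em IMS Collections}, {\bf 2}, 335--421.

\item Toranzos, F. A. (1967)
Radial functions of convex and star-shaped bodies.
{\em American Mathematical Monthly}, {\bf 74}, 278--280.

\item Wu, Y. and Yang, P. (2019)
Chebyshev polynomials, moment matching, and optimal estimation of the unseen.
{\em Annals of Statistics}, {\bf 47}, 857--883.

\end{description}

\end{document}
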